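\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\DeclareMathOperator{\Tr}{Tr}
\newcommand{\PU}{\mathcal{PU}_n}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\rmH}{\mathrm{H}}
\newcommand{\mU}{\mathbf{U}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mP}{\mathbf{P}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mR}{\mathbf{R}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\mZ}{\mathbf{Z}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mPi}{\mathbf{\Pi}}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{The Entire Qubit Clifford Hierarchy Has Asymptotically Maximal
Distortion in the Projective Unitary Group}
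\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the union of all levels of the $m$-qubit Clifford hierarchy as a
codebook in the projective unitary group $\PU$, $n=2^m$, under the chordal
distance. We prove that a subset of minimum distance $\delta$ has at most
$\exp(O(n^{1.898}\ln(2/\delta)))$ elements, whatever their levels, although
the group has dimension $n^2-1$. Consequently, a Haar-random unitary has, with
high probability, normalized overlap $O(n^{-1/20})$ with every gate of every
level. The distortion and the covering radius of the entire hierarchy
therefore tend to their largest possible value, $1$, exponentially fast in
$m$. Without ancillas, products of hierarchy gates need $\Omega(2^{m/10})$
factors to keep the distortion bounded away from $1$, while $O(2^m)$ factors
suffice. The bounds are informative for large $m$. The proof assumes no normal
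form for the gates. It uses the integrality of their Pauli traces to obtain an
approximate $2$-adic parametrization, and from it a large system of exact
polynomial equations that hold at all levels.
\end{abstract}

\begin{IEEEkeywords}
Clifford hierarchy, projective unitary group, distortion, covering radius,
metric entropy, polynomial method.
\end{IEEEkeywords}

\section{Introduction}

The Clifford hierarchy is a nested sequence of finite sets of quantum gates
which can be implemented by gate teleportation~\cite{GC}. It offers two ways
to approximate a target unitary more accurately. One may multiply more gates,
or one may use a gate of a higher level. The second way gives infinitely many
gates on a fixed number of qubits, including gates of exponential circuit
complexity. It is natural to ask how well they approximate a general unitary.

In~\cite{YBT}, Yadav, Bayanifar and Tirkkonen treat gate approximation as
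quantization in $\PU$. They observe numerically that, for one qubit, the
distortion of the hierarchy reaches a floor as the level grows, whereas
products of hierarchy gates perform about as well as random codebooks.
In~\cite{TM}, the closure of the single-qubit hierarchy is identified as a
union of eighteen circles, and its deep holes are determined. These findings
rest on the fact that single-qubit hierarchy gates are diagonal up to Clifford
factors~\cite{ZCC,dSL}.

For $m$ qubits and $n=2^m$, much less is known. The diagonal gates are
classified in~\cite{CGK}. In~\cite{ZCC}, it was proposed that every hierarchy
gate is generalized semi-Clifford, that is, a monomial matrix up to Clifford
factors. Gates of this form lie on $\exp(O(n\ln n))$ tori of dimension $n-1$,
and thus quantize poorly. The normal form holds at level three~\cite{BS} and
at level four~\cite{MSD}, and its range of validity is studied in~\cite{WZ}.
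It is not available for arbitrary levels.

Without a normal form, there are two elementary bounds on the logarithm of the
number of gates in level $k$. Listing the images of the Pauli generators gives
$O((2m)^k)$, which exceeds $n^2$ once $k>2m/\log_2(2m)$. Combining the
separation of the gates~\cite{Low} with a volume bound gives $O(kn^2)$.
Neither limits the distortion at high levels. Even a proof that the hierarchy
is not dense would leave open the height of the floor, since a set of small
dimension can pass close to every point of the group.

In this paper, we determine the limiting height of the floor. For the union
$\cH_n$ of all levels, the mean squared chordal distortion satisfies
\begin{equation}\label{eq:intro}
 1-Cn^{-1/20}\le \cD(\cH_n)\le 1-(2n)^{-1/2},
\end{equation}
with an absolute constant $C$. As $m\to\infty$, the whole infinite hierarchy
thus has the same limiting distortion as a single codeword. The main result
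behind~\eqref{eq:intro} is a packing bound that is uniform in the level: any
code $\cC\subset\cH_n$ of minimum distance $\delta$ has
\begin{equation}\label{eq:intro2}
 \ln|\cC|\le Cn^{1.898}\ln(2/\delta).
\end{equation}
It also shows that level $k$ contains $\exp(O(kn^{1.898}))$ gates, and that
exponentially many hierarchy gates must be multiplied to achieve a constant
overlap with a typical unitary. All gates act on the same $m$ qubits, without
ancillas. Our constants are large, so we make no numerical claims for small
$m$.

The proof starts from a repeated-squaring identity, of the kind used for
controlled gates in~\cite{AW}, which shows that certain traces are algebraic
integers. The main new step converts this integrality into triangular
quadratic congruences. These determine the $n^2$ entries of a gate, up to a
controlled $2$-adic error, from $n^{2-\Omega(1)}$ parameters. The coordinates
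in this step are adapted to the Barnes--Wall lattice, whose relation to
Clifford gates and stabilizer states is studied in~\cite{NRS,KS}. We then use
the classical method of auxiliary polynomials~\cite{BG}, in a spirit close to
the $p$-adic determinant method~\cite{HB}, followed by a standard rank
argument~\cite{Alon}.

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:arith} establishes
the congruences and the parametrization. Section~\ref{sec:packing}
proves~\eqref{eq:intro2}, and Section~\ref{sec:dist} derives the bounds on
distortion, covering radius and products. Section~\ref{sec:concl} lists the
questions that remain.

\section{Preliminaries}\label{sec:prelim}

Throughout, $m\ge1$ and
\[
 n=2^m,\qquad M=2m,\qquad N=n^2=2^M.
\]
The letters $C,c$ denote positive absolute constants, which may change from
line to line. All implied constants are absolute. We write
$[M]=\{1,\dots,M\}$, and $A\sd B$ for the symmetric difference of sets.

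\subsection{Codes in the Projective Unitary Group}

The group $\PU$ consists of the $n\times n$ unitary matrices modulo global
phases. As in~\cite{YBT}, we use the chordal distance
\begin{align}
 d(\mU,\mV)&=\sqrt{1-\tfrac1n|\Tr(\mU^\rmH\mV)|}\nonumber\\
 &=\min_{\theta}\frac{\|\mU-e^{i\theta}\mV\|_F}{\sqrt{2n}}.
 \label{eq:chordal}
\end{align}
It is a bi-invariant metric with values in $[0,1]$. For $0<\delta\le1$, a
\emph{$\delta$-code} is a set whose distinct points are at distance at least
$\delta$. Comparing volumes of Euclidean balls in $\mathbb{R}^{2N}$ shows that
every $\delta$-code satisfies
\begin{equation}\label{eq:volume}
 \ln|\cC|\le2N\ln(3/\delta).
\end{equation}
The distortion and the covering radius of a possibly infinite codebook are
\begin{align*}
 \cD(\cC)&=\mathbb{E}\inf_{\mV\in\cC}d^2(\mU,\mV),\\
 \rho(\cC)&=\sup_{\mU}\inf_{\mV\in\cC}d(\mU,\mV),
\end{align*}
where the expectation is over Haar-distributed $\mU$. We have
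$\cD(\cC)\le\rho^2(\cC)\le1$.

\subsection{Clifford Hierarchy Codebooks}

A Hermitian Pauli matrix is a tensor product of $m$ factors from
$\{\mI,\mX,\mathbf{Y},\mZ\}$. The first level $\cH_{n,1}$ consists of these
matrices, up to phase. The higher levels are
\[
 \cH_{n,k+1}=\{\mV:\mV\mP\mV^\rmH\in\cH_{n,k}
 \text{ for all }\mP\in\cH_{n,1}\}.
\]
They are nested, and we put $\cH_n=\bigcup_k\cH_{n,k}\subset\PU$. We denote by
$\cH_n^{(l)}$ the set of products of $l$ factors, each of which is an element
of $\cH_n$ or the inverse of one.

The set $\cH_n$ is invariant under left and right multiplication by Clifford
gates~\cite{ZCC}. It contains every diagonal matrix whose diagonal entries are
roots of unity of $2$-power order~\cite{CGK}. We need these two facts only for
the upper bounds on distortion.

\subsection{The $2$-adic Valuation}

Fix an embedding of the algebraic numbers in an algebraic closure
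$\overline{\QQ}_2$ of the $2$-adic numbers. Let $v$ be the valuation, with
$v(2)=1$ and $v(0)=\infty$. Thus $v(ab)=v(a)+v(b)$ and
$v(a+b)\ge\min\{v(a),v(b)\}$. The valuation of a vector is the minimum over
its entries.

Let $\zeta$ be a root of unity of $2$-power order. Every automorphism $\sigma$
of $\QQ(\zeta)$ commutes with complex conjugation. There is only one prime of
$\QQ(\zeta)$ above $2$, so
\begin{equation}\label{eq:unique}
 v(\sigma a)=v(a),\qquad a\in\QQ(\zeta).
\end{equation}
If $\gamma\in\ZZ[\zeta,\frac12]$ is nonzero, then $\prod_\sigma\sigma\gamma$
is a nonzero element of $\ZZ[\frac12]$ with valuation
$[\QQ(\zeta):\QQ]\,v(\gamma)$. Hence
\begin{equation}\label{eq:norm}
 \max_\sigma|\sigma\gamma|\ge2^{v(\gamma)}.
\end{equation}
This inequality does not involve the order of $\zeta$, which is why our bounds
do not involve the level.

\section{Arithmetic of the Clifford Hierarchy}\label{sec:arith}

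In this section, we isolate the one property of hierarchy gates that our
packing bound needs. We then show that it leaves few free parameters.

\subsection{Integrality of Pauli Traces}

Call a unitary $\mV$ \emph{integral} if there is a root of unity $\zeta$ of
$2$-power order such that
\begin{equation}\label{eq:integral}
 \Tr(\mV\mP\mV^\rmH\mQ)\in\ZZ[\zeta]
\end{equation}
for all Hermitian Pauli matrices $\mP,\mQ$. We always take $i\in\ZZ[\zeta]$.
The property is independent of the phase of $\mV$. By cyclicity of the trace,
it is preserved under inversion.

\begin{lemma}\label{lem:integral}
Every element of $\cH_n$ is integral.
\end{lemma}

\begin{IEEEproof}
Let $\mV\in\cH_{n,k}$ with $k\ge2$. Define
\[
 \mR_0=\mV\mP\mV^\rmH,\qquad \mR_{j+1}=\mR_j\mQ\mR_j^\rmH.
\]
Each $\mR_j$ is Hermitian and unitary, so
\[
 \mR_{j+1}\mQ=(\mR_j\mQ)^2.
\]
Moreover, $\mR_j\in\cH_{n,k-1-j}$ for $j\le k-2$. Thus $\mR_{k-2}$ is a
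Hermitian Pauli matrix up to sign, and
\[
 (\mR_0\mQ)^{2^k}=(\mR_{k-2}\mQ)^4=\mI.
\]
The trace in~\eqref{eq:integral} is therefore a sum of $2^k$th roots of unity.
\end{IEEEproof}

For the rest of this section, fix an integral $\mV$. Concatenate its row and
column indices, and regard it as a vector $(V(x))$ indexed by
$x\in\{0,1\}^M$. Define the $N\times N$ matrix $\mPi$ by
\[
 \Pi(x,y)=V(x)\overline{V(y)}.
\]
It is Hermitian, of rank one, and has trace $n$.

Let $\mathcal{O}$ be the $\ZZ$-span of the $2\times2$ matrices
$\mI,\mX,\mZ,\mX\mZ$. The matrices $\mI\pm\mZ$ and $\mX\pm\mX\mZ$ are twice
the four matrix units, so $\mathcal{O}$ contains every matrix with even
integer entries. Since
$\Tr((\mP\otimes\mQ)\mPi)=\Tr(\mV^\rmH\mP\mV\mQ^T)$,
condition~\eqref{eq:integral} gives
\begin{equation}\label{eq:forms}
 \Tr\big((\mG_1\otimes\dots\otimes\mG_M)\mPi\big)\in\ZZ[\zeta]
\end{equation}
for all $\mG_1,\dots,\mG_M\in\mathcal{O}$. In particular, the entries of
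$2^M\mPi$ belong to $\ZZ[\zeta]$.

\begin{lemma}\label{lem:factor}
The matrix $\mPi$ has the following factorizations.
\begin{enumerate}
\item For each automorphism $\sigma$ of $\QQ(\zeta)$, there is
$w\in\mathbb{C}^N$ with $\sigma\mPi=ww^\rmH$ and $\|w\|^2=n$.
\item There are $\psi,\phi\in\overline{\QQ}_2^{\,N}$ with $\mPi=\psi\phi^T$,
such that
\begin{equation}\label{eq:equalval}
 v(F(\psi))=v(F(\phi))
\end{equation}
for every homogeneous polynomial $F$ with integer coefficients. Moreover,
$v(\psi)\ge-M/2$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Since $\sigma$ commutes with complex conjugation, $\sigma\mPi$ is again
Hermitian, of rank one, and of trace $n$. This proves the first statement.

Choose $x_0$ with $a=\Pi(x_0,x_0)\ne0$, and let $y$ be the corresponding
column of $\mPi$. Then $\mPi=y\bar y^T/a$. Put $\psi=y/\sqrt a$ and
$\phi=\bar y/\sqrt a$. As $F(\bar y)=\overline{F(y)}$,
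\eqref{eq:unique} implies~\eqref{eq:equalval}. Applying this to a single
coordinate gives $2v(\psi(x))=v(\Pi(x,x))\ge-M$.
\end{IEEEproof}

\subsection{Quadratic Congruences}

Expand the functions $\psi$ and $\phi$ on $\{0,1\}^M$ as multilinear
polynomials:
\begin{equation}\label{eq:expand}
 \psi(x)=\sum_{B\subseteq[M]}\psi_B\,x^B,\qquad
 x^B=\prod_{j\in B}x_j,
\end{equation}
and likewise for $\phi$. For a function $f$ of one bit, the two coefficients
are
\[
 \ell_0(f)=f(0),\qquad \ell_1(f)=f(1)-f(0).
\]
In general, $\psi_B$ is obtained by applying $\ell_1$ in the positions of $B$
and $\ell_0$ elsewhere. We rescale the coefficients as
\[
 p_B=2^{-|B|/2}\psi_B,\qquad p'_B=2^{-|B|/2}\phi_B.
\]
By Lemma~\ref{lem:factor},
\begin{equation}\label{eq:pbound}
 v(p_B)=v(p'_B)\ge-M.
\end{equation}

\begin{lemma}\label{lem:cong}
Let $A,J\subseteq[M]$ and $j_0\in J$. Then
\begin{equation}\label{eq:cong}
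 v\Bigg(\sum_{\substack{S\subseteq J\\ j_0\in S}}
 p_{A\sd S}\;p'_{A\sd(J\setminus S)}\Bigg)\ge\frac{|J|}2-M-1.
\end{equation}
The same holds with $p$ and $p'$ interchanged.
\end{lemma}

\begin{IEEEproof}
Let $a=1$ if $j_0\in A$, and $a=0$ otherwise. In position $j$, choose the
following bilinear form on pairs of functions of one bit:
\[
 \begin{cases}
  \ell_1\otimes\ell_1, & j\in A\setminus J,\\
  2\,\ell_0\otimes\ell_0, & j\notin A\cup J,\\
  \ell_0\otimes\ell_1+\ell_1\otimes\ell_0, & j\in J\setminus\{j_0\},\\
  2\,\ell_{1-a}\otimes\ell_a, & j=j_0.
 \end{cases}
\]
The first form has matrix $\mI-\mX$, and the third has matrix $\mX-\mI-\mZ$.
The other two have even entries. All four matrices therefore lie in
$\mathcal{O}$. By~\eqref{eq:forms}, the tensor product of the chosen forms has
a value of nonnegative valuation at $(\psi,\phi)$. This value is
\[
 2^{M-|A\cup J|+1}
 \sum_{\substack{S\subseteq J\\ j_0\in S}}
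 \psi_{A\sd S}\,\phi_{A\sd(J\setminus S)}.
\]
In each term, the two index sets both contain $A\setminus J$, and each element
of $J$ lies in exactly one of them. Their sizes thus add up to
$2|A\cup J|-|J|$. Hence the value is $2^{M+1-|J|/2}$ times the sum
in~\eqref{eq:cong}, which proves the bound. Transposing the form in position
$j_0$ interchanges $p$ and $p'$.
\end{IEEEproof}

\subsection{An Approximate Parametrization}

Relation~\eqref{eq:cong} expresses $p_{A\sd J}$ through coefficients whose
indices are closer to $A$ in Hamming distance. We will apply it outside a ball
of radius $r$, after choosing $A$ so that errors do not grow. Set
\begin{equation}\label{eq:params}
 \begin{gathered}
 r=0.3675\,M,\qquad t=\frac{M+1}2-\frac{3r}4,\\
 L=3\sum_{0\le j\le r}\binom Mj .
 \end{gathered}
\end{equation}
Then $0<t<M$. The binary entropy of $0.3675$ is $0.94873\ldots$, so
\begin{equation}\label{eq:sizes}
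 L\le3N^{0.9488},\qquad 4^tn=2N^{0.94875}.
\end{equation}
The radius has been chosen to balance these two quantities.

\begin{proposition}\label{prop:param}
There are polynomial maps $f_A$, $A\subseteq[M]$, depending only on $m$, with
the following properties. Each has $L$ variables, $N$ components, integer
coefficients, and degree at most $2M+1$. For every integral $\mV$, with $\psi$
as in Lemma~\ref{lem:factor}, there are $A\subseteq[M]$ and
$\theta\in\overline{\QQ}_2^{\,L}$ such that
\begin{equation}\label{eq:param}
 v(\theta)\ge0,\qquad v\big(2^M\psi-f_A(\theta)\big)\ge M-t.
\end{equation}
\end{proposition}

\begin{IEEEproof}
We first define the maps. Introduce variables $u_J,u'_J$ for $0<|J|\le r$. Put
$g_\emptyset=g'_\emptyset=1$, and put $g_J=u_J$, $g'_J=u'_J$ for
$0<|J|\le r$. For $|J|>r$, define recursively
\begin{equation}\label{eq:rec}
 g_J=-\sum_S g_S\,g'_{J\setminus S},\qquad
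 g'_J=-\sum_S g'_S\,g_{J\setminus S},
\end{equation}
where $S$ runs over the proper subsets of $J$ that contain $\min J$. By
induction, $g_J$ and $g'_J$ are integer polynomials of degree at most $|J|$.
With further variables $s$, $b$, and $a_B$ for $|B|\le r$, let the component
of $f_A$ indexed by $x\in\{0,1\}^M$ be
\begin{equation}\label{eq:fA}
 \sum_{|B|\le r}a_B\,x^B+b\sum_{|B|>r}s^{|B|}g_{A\sd B}\,x^B.
\end{equation}
There are $L$ variables in total, and the degree is at most $2M+1$.

Now take an integral $\mV$. Choose $A$ to minimize $v(p_A)$, and write
$v(p_A)=-E$. By~\eqref{eq:pbound}, the same $A$ minimizes $v(p'_A)$. For all
$J\subseteq[M]$, put
\[
 u_J=p_{A\sd J}/p_A,\qquad u'_J=p'_{A\sd J}/p'_A.
\]
These numbers have nonnegative valuation, and $u_\emptyset=u'_\emptyset=1$.
Evaluate the polynomials $g_J,g'_J$ at those with $0<|J|\le r$. The resulting
values also have nonnegative valuation.

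Let $\lambda=r/2-M-1+2E$. We claim that, for all $J$,
\begin{equation}\label{eq:claim}
 v(u_J-g_J)\ge\lambda,\qquad v(u'_J-g'_J)\ge\lambda.
\end{equation}
For $|J|\le r$, both differences vanish. For $|J|>r$, apply~\eqref{eq:cong}
with $j_0=\min J$, divide by $p_Ap'_A$, and separate the term $S=J$. This
gives
\[
 v\Big(u_J+\sum_S u_S\,u'_{J\setminus S}\Big)\ge\lambda,
\]
with $S$ as in~\eqref{eq:rec}. Both $S$ and $J\setminus S$ are smaller than
$J$. By induction, each difference
\begin{multline*}
 u_Su'_{J\setminus S}-g_Sg'_{J\setminus S}\\
 =(u_S-g_S)u'_{J\setminus S}+g_S(u'_{J\setminus S}-g'_{J\setminus S})
\end{multline*}
has valuation at least $\lambda$. This proves the first bound
in~\eqref{eq:claim}, and the second follows symmetrically.

We now have two approximations to the vector $(p_B)$, namely
\[
 v(p_B-p_Ag_{A\sd B})\ge\lambda-E,\qquad v(p_B-0)\ge-E.
\]
The average of the two lower bounds does not depend on $E$. Taking the better
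approximation, we find $\beta\in\{p_A,0\}$ such that
\[
 v(p_B-\beta g_{A\sd B})\ge\frac r4-\frac{M+1}2
\]
for all $B$. If $|B|>r$, multiplication by $2^{|B|/2}$ gives
\begin{equation}\label{eq:high}
 v\big(\psi_B-2^{|B|/2}\beta g_{A\sd B}\big)\ge-t.
\end{equation}
Finally, set $s=\sqrt2$, $b=2^M\beta$ and $a_B=2^M\psi_B$. These have
nonnegative valuation by~\eqref{eq:pbound}. Comparing~\eqref{eq:expand}
with~\eqref{eq:fA} and using~\eqref{eq:high} proves~\eqref{eq:param}.
\end{IEEEproof}

\section{Minimum-Distance Bounds in the Hierarchy}\label{sec:packing}

Proposition~\ref{prop:param} concerns $2$-adic approximation, which by itself
says nothing about chordal distance. In this section, we turn it into exact
equations over $\mathbb{C}$, and use these to bound the size of a code.

\subsection{Equations Satisfied at All Levels}

Put
\begin{equation}\label{eq:q}
 q=\big\lceil N^{0.949}/M\big\rceil.
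\end{equation}

\begin{proposition}\label{prop:equations}
There is an absolute constant $m_0$ such that the following holds for
$m\ge m_0$. We have $2q\le N$, and for every set of $2q$ matrix positions
there is a nonzero polynomial $F$ in the corresponding entries that vanishes
on all integral gates. It is multilinear and homogeneous of degree $q$, with
coefficients in $\{0,\pm1\}$.
\end{proposition}

\begin{IEEEproof}
We construct $F$ so that it is $2$-adically small near the image of each
$f_A$. Take $m$ large enough that $2q\le N$, and restrict the maps $f_A$ to
the chosen positions. Let $z$ be a vector of $2q$ new variables. We require
the following property.

\smallskip
\noindent$(*)$ For every $A$, each monomial of $F(f_A(\theta)+z)$ whose degree
in $z$ is less than $q-q/M$ has coefficient divisible by $2^{Mq}$.
\smallskip

For multilinear $F$ of degree $q$, the polynomial $F(f_A(\theta)+z)$ is
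multilinear in $z$ and has degree at most $(2M+1)q$ in $\theta$. Hoeffding's
inequality gives
\[
 \sum_{j<q-q/M}\binom{2q}j\le4^qe^{-q/M^2}.
\]
There are $N$ choices of $A$, so the number of coefficients constrained by
$(*)$ is at most
\[
 T=N\,4^qe^{-q/M^2}\big(1+(2M+1)q\big)^L.
\]
Using $\binom{2q}q\ge4^q/(2q+1)$ and $q\le N$, we obtain
\[
 \ln\frac{MqT}{\binom{2q}q}\le-\frac q{M^2}+O(ML).
\]
By~\eqref{eq:sizes} and~\eqref{eq:q}, the right side is negative for large
$m$.

There are $2^{\binom{2q}q}$ multilinear forms of degree $q$ with coefficients
in $\{0,1\}$. Their constrained coefficients have at most $2^{MqT}$ possible
lists of residues modulo $2^{Mq}$. Two distinct forms therefore give the same
list. Their difference is a nonzero form $F$ with coefficients in
$\{0,\pm1\}$ that satisfies $(*)$. It does not depend on any gate.

Let $\mV$ be integral. By Proposition~\ref{prop:param}, we can write
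$2^M\psi=f_A(\theta)+z$ with $v(\theta)\ge0$ and $v(z)\ge M-t>0$. The terms
covered by $(*)$ have valuation at least $Mq$. All other terms have valuation
at least
\[
 (q-q/M)(M-t)\ge(M-t-1)q.
\]
Since $F$ is homogeneous, it follows that
\begin{equation}\label{eq:small2}
 v(F(\psi))\ge-(t+1)q.
\end{equation}

Consider $\gamma=|F(\mV)|^2$. Pairing the $q$ factors of each monomial of
$F(\mV)$ with those of each monomial of $\overline{F(\mV)}$ expresses $\gamma$
as an integer polynomial in the entries of $\mPi$. Thus
$\gamma\in\ZZ[\zeta,\frac12]$. Substituting the factorizations of
Lemma~\ref{lem:factor} in this polynomial gives
\[
 \gamma=F(\psi)F(\phi),\qquad \sigma\gamma=|F(w)|^2,
\]
where $w$ depends on $\sigma$ and $\|w\|^2=n$. By~\eqref{eq:equalval}
and~\eqref{eq:small2},
\[
 v(\gamma)\ge-2(t+1)q.
\]
On the other hand, a product of $q$ distinct coordinates of $w$ has absolute
value at most $(n/q)^{q/2}$, by the arithmetic--geometric mean inequality. The
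form $F$ has at most $4^q$ terms, so
\[
 |\sigma\gamma|\le(16n/q)^q\qquad\text{for all }\sigma.
\]
If $\gamma\ne0$, then~\eqref{eq:norm} gives $4^{-(t+1)}\le16n/q$, that is,
\[
 q\le64\cdot4^tn=128N^{0.94875}.
\]
For large $m$ this contradicts~\eqref{eq:q}. Hence $F(\mV)=0$.
\end{IEEEproof}

\subsection{Cardinality of Codes}

\begin{theorem}\label{thm:packing}
There is an absolute constant $C$ such that, for all $m\ge1$ and
$0<\delta\le1$, every $\delta$-code $\cC\subset\PU$ of integral gates
satisfies
\[
 \ln|\cC|\le Cn^{1.898}\ln(2/\delta).
\]
In particular, this holds for every $\delta$-code consisting of hierarchy
gates of arbitrary levels and their inverses.
\end{theorem}

\begin{IEEEproof}
For $m<m_0$, the claim follows from~\eqref{eq:volume} by enlarging $C$. Assume
that $m\ge m_0$ and $K=|\cC|\ge2$.

Let $\mathcal{F}_h$ be the space of functions on the integral gates given by
complex homogeneous polynomials of degree $h\ge1$ in the matrix entries. Order
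the monomials lexicographically. Suppose that a monomial involves at least
$2q$ distinct variables, and apply Proposition~\ref{prop:equations} to $2q$ of
them. Since $F$ is multilinear, its leading monomial divides the given one.
The equation $F=0$ therefore expresses the given monomial, as a function on
the integral gates, through smaller monomials of the same degree. Repeating
this step shows that $\mathcal{F}_h$ is spanned by monomials involving fewer
than $2q$ distinct variables. Listing their variables and exponents gives
\begin{equation}\label{eq:hilbert}
 \dim\mathcal{F}_h\le(Nh+1)^{2q}.
\end{equation}

Choose representatives $\mV_1,\dots,\mV_K$ of the codewords, and put
$h=\lceil\delta^{-2}\ln K\rceil$. Consider the $K\times K$ matrix with entries
\[
 \Big(\tfrac1n\Tr(\mV_i^\rmH\mV_j)\Big)^h.
\]
Its diagonal entries are $1$. The other entries have absolute value at most
$(1-\delta^2)^h\le1/K$. The matrix is thus strictly diagonally dominant, and
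has rank $K$. Each row lists the values of a function in $\mathcal{F}_h$, so
\eqref{eq:hilbert} yields
\[
 \ln K\le2q\ln(Nh+1).
\]
By~\eqref{eq:volume}, $h\le1+2N\delta^{-2}\ln(3/\delta)$, and hence
$\ln(Nh+1)=O(M\ln(2/\delta))$. As $qM=O(N^{0.949})=O(n^{1.898})$, the bound
follows. The last statement follows from Lemma~\ref{lem:integral}.
\end{IEEEproof}

\begin{corollary}\label{cor:count}
For all $m,k\ge1$, the $k$th level satisfies
\[
 \ln|\cH_{n,k}|\le Ckn^{1.898}.
\]
\end{corollary}

\begin{IEEEproof}
By Theorem~\ref{thm:packing}, it suffices to show that $\cH_{n,k}$ is a
$2^{1-k}$-code. This separation is essentially due to Low~\cite{Low}, and we
recall the argument. It holds for $k=1$, since Pauli matrices are orthogonal.

Let $\mU,\mV$ represent distinct elements of level $k\ge2$, with phases
attaining the minimum in~\eqref{eq:chordal}. Some Hermitian Pauli matrix $\mP$
satisfies $\mU\mP\mU^\rmH\ne\mV\mP\mV^\rmH$. These two Hermitian unitaries are
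either negatives of each other or represent distinct elements of level $k-1$.
In both cases, using induction in the second,
\[
 2^{2-k}\le\frac{\|\mU\mP\mU^\rmH-\mV\mP\mV^\rmH\|_F}{\sqrt{2n}}
 \le2\,d(\mU,\mV).
\]
This proves the separation.
\end{IEEEproof}

\section{Bounds on Hierarchy Distortion}\label{sec:dist}

We now apply the packing bound to the approximation of a random target. It is
convenient to treat single gates and products together.

\subsection{Distance from a Random Unitary}

\begin{theorem}\label{thm:haar}
There is an absolute constant $C$ with the following property. Let $m,l\ge1$,
and let $\mU$ be Haar distributed. With probability at least
$1-2\exp(-l\,n^{1.9})$,
\begin{equation}\label{eq:overlap}
 \sup_{\mV\in\cH_n^{(l)}}\frac{|\Tr(\mU^\rmH\mV)|}n
 \le C\sqrt l\;n^{-1/20}.
\end{equation}
\end{theorem}

\begin{IEEEproof}
We may assume that $l\le n$, since otherwise the claim is trivial. Choose a
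maximal $\delta$-code of integral gates with $\delta=1/(nl)$. Every integral
gate is within distance $\delta$ of a codeword. Let $\mathcal{N}$ be the set
of products of $l$ codewords. By bi-invariance and the triangle inequality,
every element of $\cH_n^{(l)}$ is within distance $1/n$ of $\mathcal{N}$.
Theorem~\ref{thm:packing} gives
\[
 \ln|\mathcal{N}|\le C\,l\,n^{1.898}\ln(2n^2)\le C_1\,l\,n^{1.9},
\]
with an absolute constant $C_1$.

The moment $\mathbb{E}|\Tr\mU|^{2j}$ is the dimension of the commutant of the
representation $\mU\mapsto\mU^{\otimes j}$. By Schur--Weyl duality, it is at
most $j!$. Hence $\mathbb{E}\exp(|\Tr\mU|^2/2)\le2$. Invariance of the Haar
measure and Markov's inequality then give, for each fixed unitary $\mV$,
\[
 \Pr\{|\Tr(\mU^\rmH\mV)|>s\}\le2e^{-s^2/2}.
\]
Take $s^2=2(C_1+1)\,l\,n^{1.9}$. By the union bound,
$|\Tr(\mU^\rmH\mV)|\le s$ holds for all $\mV\in\mathcal{N}$ with the stated
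probability.

By~\eqref{eq:chordal} and the Cauchy--Schwarz inequality, moving $\mV$ by
chordal distance at most $1/n$ changes $|\Tr(\mU^\rmH\mV)|$ by at most
$\sqrt2$. The left side of~\eqref{eq:overlap} is therefore at most
$(s+\sqrt2)/n$.
\end{IEEEproof}

\subsection{Distortion and Covering Radius}

\begin{corollary}\label{cor:dist}
For all $m\ge1$, the entire hierarchy satisfies
\begin{align*}
 1-Cn^{-1/20}&\le\cD(\cH_n)\le1-(2n)^{-1/2},\\
 1-Cn^{-1/20}&\le\rho^2(\cH_n)\le1-n^{-1}.
\end{align*}
Thus both $1-\cD(\cH_n)$ and $1-\rho(\cH_n)$ are $2^{-\Theta(m)}$ as
$m\to\infty$.
\end{corollary}

\begin{IEEEproof}
The normalized overlap is always at most $1$. Taking expectations in
Theorem~\ref{thm:haar} and enlarging $C$ gives
\begin{equation}\label{eq:distl}
 \cD(\cH_n^{(l)})\ge1-C\sqrt l\;n^{-1/20}.
\end{equation}
With $l=1$, this implies both lower bounds.

The closure of $\cH_n$ contains all diagonal unitaries. The best of these has
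normalized overlap $\frac1n\sum_j|U_{jj}|$ with $\mU$. We have
$\mathbb{E}|U_{11}|^2=1/n$ and $\mathbb{E}|U_{11}|^4=2/(n(n+1))$, so
H\"older's inequality gives
\[
 \mathbb{E}|U_{11}|\ge
 \frac{(\mathbb{E}|U_{11}|^2)^{3/2}}{(\mathbb{E}|U_{11}|^4)^{1/2}}
 \ge(2n)^{-1/2}.
\]
This proves the upper bound on distortion. Finally,
$\sum_{\mP}|\Tr(\mU^\rmH\mP)|^2=n^2$ for every unitary $\mU$, where the sum is
over the $n^2$ Hermitian Pauli matrices. Some term is at least $1$, which
proves the upper bound on the covering radius.
\end{IEEEproof}

\subsection{Products of Hierarchy Gates}

\begin{corollary}\label{cor:products}
For $0<\eta<1$, let $l_n(\eta)$ be the least $l\ge1$ such that
$\cD(\cH_n^{(l)})\le1-\eta$. Then
\[
 c\,\eta^2\,2^{m/10}\le l_n(\eta)\le2^{m+1}-1.
\]
\end{corollary}

\begin{IEEEproof}
The lower bound follows from~\eqref{eq:distl}. The upper bound is a
consequence of the recursive cosine--sine decomposition~\cite{MVBS}, which
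writes every unitary as a product of $n$ diagonal unitaries and $n-1$
uniformly controlled $\mathbf{Y}$-rotations. Each factor is Clifford conjugate
to a diagonal unitary, and so lies in the closure of $\cH_n$. Hence
$\cH_n^{(2n-1)}$ is dense and has zero distortion.
\end{IEEEproof}

\section{Conclusion}\label{sec:concl}

We proved a packing bound for the qubit Clifford hierarchy that holds
simultaneously at all levels and saves a power of the dimension. It shows that
the distortion floor observed for one qubit in~\cite{YBT} rises to the maximal
value $1$ as the number of qubits grows. Without ancillas, a constant overlap
with a typical target requires exponentially many factors, however high their
levels.

We have not determined the optimal exponent in Theorem~\ref{thm:packing}. The
diagonal gates show that it is at least $1$, and we have shown that it is at
most $1.898$. If it is $1$, then the overlap of the hierarchy with a typical
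unitary is $n^{-1/2+o(1)}$, as for the diagonal gates alone. Our argument also
gives no explicit unitary with exponentially small overlap. Finally,
Lemma~\ref{lem:integral} uses the fact that Hermitian Pauli matrices are
involutions, so qudits of odd dimension require a different starting point.

\begin{thebibliography}{99}

\bibitem{GC}
D.~Gottesman and I.~L. Chuang, ``Demonstrating the viability of universal
quantum computation using teleportation and single-qubit operations,''
\emph{Nature}, vol.~402, pp.~390--393, 1999.

\bibitem{YBT}
B.~P. Yadav, M.~Bayanifar, and O.~Tirkkonen, ``Distance and distortion bounds
in the projective unitary group with respect to chordal distance,''
arXiv:2510.09765, 2025.

\bibitem{TM}
I.~Teixeira and D.~Meyer, ``Deep holes in the Clifford hierarchy,''
arXiv:2608.08403, 2026.

\bibitem{ZCC}
B.~Zeng, X.~Chen, and I.~L. Chuang, ``Semi-Clifford operations, structure of
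$\mathcal{C}_k$ hierarchy, and gate complexity for fault-tolerant quantum
computation,'' \emph{Phys. Rev. A}, vol.~77, 042313, 2008.

\bibitem{dSL}
N.~de~Silva and O.~Lautsch, ``The Clifford hierarchy for one qubit or qudit,''
arXiv:2501.07939, 2025.

\bibitem{CGK}
S.~X. Cui, D.~Gottesman, and A.~Krishna, ``Diagonal gates in the Clifford
hierarchy,'' \emph{Phys. Rev. A}, vol.~95, 012329, 2017.

\bibitem{BS}
S.~Beigi and P.~W. Shor, ``$\mathcal{C}_3$, semi-Clifford and generalized
semi-Clifford operations,'' \emph{Quantum Inf. Comput.}, vol.~10, pp.~41--59,
2010.

\bibitem{MSD}
M.~Marcus, S.~Subramanian, and M.~Dall'Agnol, ``The generalized semi-Clifford
conjecture holds at level 4,'' arXiv:2609.38751, 2026.

\bibitem{WZ}
R.~T. Wang and B.~Z. Zhang, ``When is the Clifford hierarchy generalized
semi-Clifford?'' arXiv:2610.06402, 2026.

\bibitem{Low}
R.~A. Low, ``Learning and testing algorithms for the Clifford group,''
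\emph{Phys. Rev. A}, vol.~80, 052314, 2009.

\bibitem{AW}
J.~T. Anderson and M.~Weippert, ``Controlled gates in the Clifford
hierarchy,'' arXiv:2410.04711, 2024.

\bibitem{NRS}
G.~Nebe, E.~M. Rains, and N.~J.~A. Sloane, ``The invariants of the Clifford
groups,'' \emph{Des. Codes Cryptogr.}, vol.~24, pp.~99--122, 2001.

\bibitem{KS}
A.~R. Kalra and P.~Sinha, ``Stabilizer ranks, Barnes Wall lattices and magic
monotones,'' arXiv:2503.04101, 2025.

\bibitem{BG}
E.~Bombieri and W.~Gubler, \emph{Heights in Diophantine Geometry}. Cambridge
University Press, 2006.

\bibitem{HB}
D.~R. Heath-Brown, ``The density of rational points on curves and surfaces,''
\emph{Ann. of Math.}, vol.~155, pp.~553--598, 2002.

\bibitem{Alon}
N.~Alon, ``Perturbed identity matrices have high rank: Proof and
applications,'' \emph{Combin. Probab. Comput.}, vol.~18, pp.~3--15, 2009.

\bibitem{MVBS}
M.~M\"ott\"onen, J.~J. Vartiainen, V.~Bergholm, and M.~M. Salomaa, ``Quantum
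circuits for general multiqubit gates,'' \emph{Phys. Rev. Lett.}, vol.~93,
130502, 2004.

\end{thebibliography}

\end{document}
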